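# An Algorithm-Free Law for the Fine-Grained Variance of Deep Networks at the Double Descent Peak

Claude

*Autonomous unpublished manuscript*

## Abstract

Adlam and Pennington showed that the double descent peak of random feature ridge regression is carried by two terms of a symmetric variance decomposition, both interactions between the initialization and the training inputs. Their calculation requires a closed form for the predictor, so it leaves open whether the conclusion belongs to that estimator or to learning itself. We prove that it does not depend on the estimator. Consider a network of any fixed depth, an arbitrary target, and any training procedure. Suppose that the last hidden layer exceeds the sample size by a fraction at most $s$, that the features move by at most $s$ in operator norm, and that the relative training residual is at most $s$. Then the test error is at least of order $1/s$, and the same two interactions make up all but a fraction $O(s)$ of it. We then analyze gradient flow on all layers, run to convergence, with the hidden layers learning at a small relative rate $\eta$. When the last width equals the sample size, the interaction variance is of order exactly $\eta^{-1/3}$, while the bias and every other term stay bounded. This shows that the general inequality is sharp, and that ensembling or bagging removes the peak from fully trained deep networks.

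## 1 Introduction

Large neural networks can fit their training data exactly and still predict well, while smaller ones that barely fit the data often predict very badly. The resulting spike in the test error is the signature of double descent [3]. Experiments show that the spike largely disappears when several independently initialized networks are averaged [4].

Adlam and Pennington [1] explained this in a solvable model. They split the variance of the predictor into seven terms, one for each nonempty subset of three sources of randomness: the initial parameters $P$, the training inputs $X$, and the label noise $\varepsilon$. For ridge regression on one layer of random features with a linear teacher, only the interactions $V_{PX}$ and $V_{PX\varepsilon}$ diverge at the interpolation threshold. Averaging over either $P$ or the data therefore removes the divergence.

The decomposition was designed for deep learning algorithms, and two difficulties stand between that calculation and its intended use. The first is that a trained network has no formula. Its predictions depend nonlinearly on the labels, and also on the loss, the optimizer and the stopping rule. We avoid formulas by proving an inequality that every algorithm must satisfy.

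The second is that the threshold is where replacing a network by its linearization is least safe. The feature matrix is nearly singular there, so a small change in the features can alter the test error by an unbounded factor. We therefore analyze the nonlinear gradient flow directly, for all times.

### 1.1 Related Work

Exact double descent curves for linear and random feature regression were derived in [5, 6]. Decompositions of the variance by source were studied in [7, 8], and the symmetric version, a case of functional ANOVA [26], in [1, 9]. Later work treats ensembles under convex losses [10], deep random features [11] and general feature spectra [12]. The theoretical results in these papers concern specified estimators on frozen features.

Lower bounds on the total error are known more generally. See [14] for ridgeless regression with general features, [13] for arbitrary interpolating linear predictors, and [15] for a trade-off between the size, training error and test error of any linear predictor. These bounds are driven by label noise and do not say which source of variance is large. For frozen Gaussian features, the localized uniform convergence bounds of [16] are close in spirit to the bagging half of our argument. We know of no earlier bound on the ensemble average that holds for every algorithm.

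For trained networks, the lazy training theory of [17] gives conditions under which linearization is accurate. The tangent kernel was analyzed at proportional width in [2], which leaves its discrepancy with the trained network as an open topic. Convergence of first-layer training at sufficiently large proportional width is proved in [18]. Double descent in finite networks is studied through influence functions in [19]. Dynamical mean field theory gives a bias-variance decomposition for deep linear networks [20]. To our knowledge, the terms of [1] have not previously been controlled for a nonlinear network trained to convergence away from its linearization.

Our tools include the concentration approach to random features [21], the propagation of near-orthogonality through depth [22], and Hermite lower bounds on kernel matrices, as in [28]. The ratio $\gamma/\kappa_P$ in our proofs is the effective ridge of [23]. The study of the flow uses the distinction between compressible and incompressible vectors from [24] and a path-length argument of the kind used in [25]. All proofs are in the Supplementary Material (SM).

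### 1.2 Our Contributions

1. We prove an inequality, valid for every training algorithm and every fixed depth, that both forces the peak and assigns it to $V_{PX}+V_{PX\varepsilon}$. It holds for general targets, with or without label noise.
2. We prove that gradient flow on all layers converges near the threshold and satisfies the hypotheses of this inequality.
3. We determine, up to constants, the interaction variance of the trained network at and just beyond the threshold, and show that all other terms are bounded.
4. We determine the order of the ensemble size needed to remove the peak.

## 2 Bias-Variance Decomposition

We write $\|\cdot\|_\mu$ for the $L^2$ norm over a test input, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Let $f$ be the target and let the predictor $\hat y$ be a function of the independent variables $P,X,\varepsilon$. Any further randomness of the algorithm, such as the order of minibatches, is included in $P$.

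Following [1], the nonnegative terms $V_T$, for nonempty $T\subseteq\{P,X,\varepsilon\}$, are defined by

$$\mathbb E\big\|\mathbb E[\hat y\mid S]-\mathbb E\hat y\big\|_\mu^2=\sum_{T\subseteq S}V_T\qquad\text{for all }S\subseteq\{P,X,\varepsilon\}.$$

With the bias $B=\|f-\mathbb E\hat y\|_\mu^2$, the test error is $E_{\rm test}=\mathbb E\|\hat y-f\|_\mu^2=B+\sum_TV_T$. We abbreviate

$$V_{\rm int}:=V_{PX}+V_{PX\varepsilon}.$$

Every other term appears in the error of one of two averaged predictors:

$$\begin{aligned}E_{\rm bag}&:=\mathbb E\|f-\mathbb E[\hat y\mid P,\varepsilon]\|_\mu^2=B+V_P+V_\varepsilon+V_{P\varepsilon},\\ E_{\rm ens}&:=\mathbb E\|f-\mathbb E[\hat y\mid X,\varepsilon]\|_\mu^2=B+V_X+V_\varepsilon+V_{X\varepsilon}.\end{aligned}$$

Consequently

$$E_{\rm test}-V_{\rm int}\le E_{\rm bag}+E_{\rm ens}.\tag{1}$$

## 3 Variance Decomposition for Arbitrary Training Algorithms

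**Problem setup and notation.** Fix a depth $L\ge1$ and a constant $C_0$. The sample size $m$, input dimension $n_0$ and widths $n_1,\dots,n_L$ tend to infinity, and each ratio $n_l/m$ converges to a limit in $[1/C_0,C_0]$. We write $n=n_L$ and $\lambda=\lim n/m$. As in [1], the threshold of interest is $\lambda=1$.

The input $x\in\mathbb R^{n_0}$ is a $C_0$-Lipschitz image of a standard Gaussian vector, with $\mathbb Ex=0$ and $\mathbb E|x|^2=n_0$. The training inputs $x_i$ are iid copies of $x$. Their labels are $y_i=f(x_i)+\varepsilon_i$, with independent $\varepsilon_i\sim\mathcal N(0,\sigma_\varepsilon^2)$ and $\sigma_\varepsilon\ge0$. The target $f$ is arbitrary, provided each moment of $f(x)$ is bounded uniformly in $m$. We normalize so that $\mathbb Ey_i=0$ and $\mathbb Ey_i^2=1$.

The activation $\sigma$ is Lipschitz and not affine, with $\mathbb E\sigma(z)=0$ and $\mathbb E\sigma(z)^2=1$ for $z\sim\mathcal N(0,1)$. Centered and rescaled versions of ReLU and tanh are examples. The initial features are

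$$h^0(x)=x/\sqrt{n_0},\qquad h^l(x)=\sigma\big(W_lh^{l-1}(x)\big)/\sqrt{n_l},\qquad h:=h^L,$$

where the matrices $W_l$ have iid $\mathcal N(0,1)$ entries. Let $F\in\mathbb R^{m\times n}$ have rows $h(x_i)$, and let $Y=(y_1,\dots,y_m)/\sqrt m$. Up to normalization, the model of [1] is the case $L=1$ with Gaussian $x$ and linear $f$.

A *training algorithm* is any measurable rule that, given $P$ and the data, returns a feature map $\hat h:\mathbb R^{n_0}\to\mathbb R^n$ and a readout $a\in\mathbb R^n$. If $\hat F$ has rows $\hat h(x_i)$, its predictor and mean squared training error are

$$\hat y(x)=\sqrt m\,a\cdot\hat h(x),\qquad E_{\rm train}=\mathbb E|Y-\hat Fa|^2.$$

Its *feature movement* is

$$\Delta:=\sup_{|v|=1}\max\Big\{|(\hat F-F)v|,\ \sqrt m\,\|v\cdot(\hat h-h)\|_\mu\Big\}.$$

The typical singular value of $F$ is of order one, so $\Delta$ measures a relative change. Throughout, $c$ and $C$ are positive constants that depend only on $L,\sigma,C_0$ and may change from line to line. The symbol $\asymp$ means equality up to such constants.

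### 3.1 Main Result: The Interaction Inequality

**Theorem 1.** *Consider any training algorithm with $\mathbb E\|\hat y\|_\mu^4=O\big((1+E_{\rm test})^2\big)$ and $E_{\rm test}<\infty$. Let $s>0$ be fixed, and suppose that*

$$\lambda\le1+s,\qquad \mathbb P(\Delta>s)\to0,\qquad E_{\rm train}\le s^2(1+E_{\rm test}).\tag{2}$$

*Then for all sufficiently large $m$,*

$$V_{PX}+V_{PX\varepsilon}\ \ge\ (1-Cs)\,(1+E_{\rm test}).\tag{3}$$

The moment condition only prevents rare runs from dominating the test error. Its implied constant does not enter $C$, and $E_{\rm test}$ may grow with $m$.

**Corollary 1.** *Under the hypotheses of Theorem 1, for large $m$,*

$$E_{\rm test}\ge\frac1{Cs}-1\qquad\text{and}\qquad B+V_P+V_X+V_\varepsilon+V_{P\varepsilon}+V_{X\varepsilon}\le Cs\,(1+E_{\rm test}).$$

Both bounds are rearrangements of (3), the first using $V_{\rm int}\le E_{\rm test}$.

**Remark 1.** Nothing is assumed about the loss, the regularizer or the optimizer. The algorithm may even know $f$.

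**Remark 2.** The nonlinearity of $\sigma$ is necessary. Take $L=1$, $\sigma(z)=z$, $n_0=n=m$, Gaussian inputs and noisy labels. Ridge regression on the raw inputs is then a readout of the features, and it satisfies (2) with arbitrarily small $s$ when the ridge is small [5]. It does not depend on $P$, so $V_{\rm int}=0$.

### 3.2 Why the Inequality Holds

Consider the ridge objective $|Y-Fa|^2+s^2|a|^2$. The algorithm need not minimize it, but (2) implies that its expected value is $O(s^2(1+E_{\rm test}))$. We prove two strengthened forms of Jensen's inequality for this objective.

Averaging over the inputs shows that its expected value is at least $cs$ times the test error of the bagged predictor. Averaging over the last hidden layer shows that it is at least $cs$ times a squared kernel norm of the ensembled predictor. Both averaged predictors therefore have error $O(s(1+E_{\rm test}))$, and (1) applies. The two bounds come from one leave-one-out identity, used once on the rows of $F$ and once on its columns.

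## 4 Fine-Grained Analysis of Gradient Flow

We now train every weight of the network $\hat y=W_{L+1}h^L$, so that $a=W_{L+1}^\top/\sqrt m$. The readout starts with iid centered Gaussian entries of variance at most $C_0$, possibly zero. With $\mathcal R=\frac12\sum_i(y_i-\hat y(x_i))^2$, the flow is

$$\dot W_{L+1}=-\nabla_{W_{L+1}}\mathcal R,\qquad \dot W_l=-\eta\,\nabla_{W_l}\mathcal R\quad(l\le L),$$

where $\eta>0$ is fixed. In this section we also assume that $x$ and $-x$ have the same law, that $\sigma$ is odd and $C^2$ with bounded second derivative, and that the law of $\sigma'(z)$ has no atoms. Rescaled tanh and erf qualify.

### 4.1 The Height of the Peak

**Theorem 2.** *If $|\lambda-1|+\eta^{1/3}\le c$, then on an event of probability tending to one the flow converges to a network with zero training error. Fix $t\in(0,\infty]$. Let $\hat y$ be the network at time $t$, where for $t=\infty$ we set $\hat y=0$ off that event. Suppose that*

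$$s:=|\lambda-1|+\eta^{1/3}+t^{-1/2}\le c.$$

*Then the following hold for all sufficiently large $m$.*

*(a) $E_{\rm test}\ge c/s$ and $V_{PX}+V_{PX\varepsilon}\ge(1-Cs)(1+E_{\rm test})$.*

*(b) If moreover $\lambda\ge1-\eta^{1/3}$, then*

$$V_{PX}+V_{PX\varepsilon}\asymp\frac1{|\lambda-1|+\eta^{1/3}+t^{-1/2}},\qquad B+V_P+V_X+V_\varepsilon+V_{P\varepsilon}+V_{X\varepsilon}\le C.$$

Part (b) is the counterpart of Corollary 1 of [1] for fully trained deep networks: only the two interactions can become large. The proof shows that the flow satisfies (2) with $Cs$ in place of $s$. Since its test error is $O(1/s)$, the factor $1-Cs$ in Theorem 1 cannot be improved to $1-o(s)$.

### 4.2 The Trained Network Differs from Its Linearization

Take $\lambda=1$ and a readout that starts at zero. For every $\eta$, the linearization at initialization is the random feature model, whose test error diverges as its training error goes to zero. The network itself converges to an interpolant with test error of order $\eta^{-1/3}$.

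The exponent has a simple heuristic explanation. Interpolating with features that have moved by $s$ requires $|a|^2$ of order $1/s$. In the metric of the flow, this costs a squared distance of order $1/s+s^2/\eta$, which is smallest at $s\asymp\eta^{1/3}$.

## 5 Ensemble Learning

Average the $k=k_Pk_D$ predictors obtained from $k_P$ independent draws of $P$ and $k_D$ independent datasets. By the averaging formulas of [1, Sec. 5], which hold for any predictor, the test error is

$$E^*_{\rm test}=B+\frac{V_P}{k_P}+\frac{V_X+V_\varepsilon+V_{X\varepsilon}}{k_D}+\frac{V_{P\varepsilon}+V_{\rm int}}{k}.$$

Substituting our bounds gives the following.

**Corollary 2.** *Under the hypotheses of Theorem 1, $E^*_{\rm test}\le(Cs+1/k)(1+E_{\rm test})$. Under those of Theorem 2(b),*

$$\frac c{ks}\le E^*_{\rm test}\le C+\frac C{ks}.$$

Thus at $\lambda=1$ and $t=\infty$, an ensemble of order $\eta^{-1/3}$ networks is necessary and sufficient for bounded test error. All of them may be trained on the same dataset.

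## 6 Conclusion

The attribution of the double descent peak to the interaction between sampling and initialization does not depend on ridge regression, on a linear teacher, or on the depth. It holds for every algorithm that nearly fits the data without spare width and without moving its features far. Gradient flow with slowly trained hidden layers is such an algorithm, and it attains our bound.

Our results give orders of magnitude, whereas [1] gives exact limits in its model. We have not proved a matching upper bound for the flow when $\lambda<1-\eta^{1/3}$. We also do not treat large feature movement, or the much smaller widths at which the total number of parameters is comparable to $m$.

## References

[1] B. Adlam, J. Pennington. Understanding double descent requires a fine-grained bias-variance decomposition. NeurIPS, 2020.

[2] B. Adlam, J. Pennington. The neural tangent kernel in high dimensions: triple descent and a multi-scale theory of generalization. ICML, 2020.

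[3] M. Belkin, D. Hsu, S. Ma, S. Mandal. Reconciling modern machine-learning practice and the classical bias-variance trade-off. PNAS, 2019.

[4] M. Geiger et al. Scaling description of generalization with number of parameters in deep learning. J. Stat. Mech., 2020.

[5] T. Hastie, A. Montanari, S. Rosset, R. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. Ann. Statist., 2022.

[6] S. Mei, A. Montanari. The generalization error of random features regression. Comm. Pure Appl. Math., 2022.

[7] B. Neal et al. A modern take on the bias-variance tradeoff in neural networks. arXiv:1810.08591.

[8] S. d'Ascoli, M. Refinetti, G. Biroli, F. Krzakala. Double trouble in double descent. ICML, 2020.

[9] L. Lin, E. Dobriban. What causes the test error? Going beyond bias-variance via ANOVA. JMLR, 2021.

[10] B. Loureiro, C. Gerbelot, M. Refinetti, G. Sicuro, F. Krzakala. Fluctuations, bias, variance and ensemble of learners. ICML, 2022.

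[11] D. Schröder, H. Cui, D. Dmitriev, B. Loureiro. Deterministic equivalent and error universality of deep random features learning. ICML, 2023.

[12] L. Defilippis, B. Loureiro, T. Misiakiewicz. Dimension-free deterministic equivalents and scaling laws for random feature regression. NeurIPS, 2024.

[13] V. Muthukumar, K. Vodrahalli, V. Subramanian, A. Sahai. Harmless interpolation of noisy data in regression. IEEE J. Sel. Areas Inf. Theory, 2020.

[14] D. Holzmüller. On the universality of the double descent peak in ridgeless regression. ICLR, 2021.

[15] N. Ghosh, M. Belkin. A universal trade-off between the model size, test loss, and training loss of linear predictors. SIAM J. Math. Data Sci., 2023.

[16] L. Zhou, F. Koehler, D. Sutherland, N. Srebro. Optimistic rates: a unifying theory for interpolation learning and regularization in linear regression. arXiv:2112.04470.

[17] L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.

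[18] Z. Wang, A. Engel, A. Sarwate, I. Dumitriu, T. Chiang. Spectral evolution and invariance in linear-width neural networks. NeurIPS, 2023.

[19] S. P. Singh, A. Lucchi, T. Hofmann, B. Schölkopf. Phenomenology of double descent in finite-width neural networks. ICLR, 2022.

[20] B. Bordelon, C. Pehlevan. Deep linear network training dynamics from random initialization. ICML, 2025.

[21] C. Louart, Z. Liao, R. Couillet. A random matrix approach to neural networks. Ann. Appl. Probab., 2018.

[22] Z. Fan, Z. Wang. Spectra of the conjugate kernel and neural tangent kernel for linear-width neural networks. NeurIPS, 2020.

[23] A. Jacot, B. Şimşek, F. Spadaro, C. Hongler, F. Gabriel. Implicit regularization of random feature models. ICML, 2020.

[24] M. Rudelson, R. Vershynin. The Littlewood–Offord problem and invertibility of random matrices. Adv. Math., 2008.

[25] S. Oymak, M. Soltanolkotabi. Overparameterized nonlinear learning: gradient descent takes the shortest path? ICML, 2019.

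[26] B. Efron, C. Stein. The jackknife estimate of variance. Ann. Statist., 1981.

[27] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.

[28] Q. Nguyen, M. Mondelli. Global convergence of deep networks with one wide layer followed by pyramidal topology. NeurIPS, 2020.

---

# Supplementary Material

## S1 The Features at Initialization

An event is *likely* if its probability tends to one. It is *overwhelming* if it fails with probability $O(m^{-D})$ for every $D$. Limits are taken with $s,\gamma,\eta,t$ fixed, and the symbols $o(\cdot)$ and $O(\cdot)$ may depend on them.

Call a random vector *$\ell$-concentrated* if it is an $\ell$-Lipschitz image of a standard Gaussian vector. A matrix with independent $\ell$-concentrated rows is itself $\ell$-concentrated in Frobenius norm. We use the Gaussian Poincaré inequality $\operatorname{Var}\varphi\le\mathbb E|\nabla\varphi|^2$ and two standard facts.

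**(G1)** A 1-Lipschitz function of an $\ell$-concentrated vector has variance at most $\ell^2$. It deviates from its mean by more than $u$ with probability at most $2e^{-u^2/2\ell^2}$ [27].

**(G2)** An $N\times k$ matrix with independent, centered, $\ell$-concentrated rows has norm at most $C\ell(\sqrt N+\sqrt k)$ with probability at least $1-2e^{-N-k}$. This follows from (G1) and a union bound over nets of the two unit spheres.

Let $\psi=h^{L-1}$, and let $\Psi$ have rows $\psi_i=\psi(x_i)$. Let $w_1,\dots,w_n$ be the rows of $W_L$, and let $w$ be a further standard Gaussian vector. Define

$$K=\mathbb E_w\,\sigma(\Psi w)\sigma(\Psi w)^\top,\qquad \Sigma=m\,\mathbb E_x\,h(x)h(x)^\top,$$

$$\Lambda^2=m\,\mathbb E_w\Big(\frac1m\sum_i\sigma(w\cdot\psi_i)-\mathbb E_x\sigma(w\cdot\psi(x))\Big)^2.$$

Note that $\|\sqrt m\,a\cdot h\|_\mu^2=a^\top\Sigma a$. If $\|W_j\|\le C\sqrt m$ for all $j\le l$, then, given the weights, $h^l(x)$ is $Cm^{-1/2}$-concentrated and $\mathbb E_x|h^l|^2\le C$.

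**Lemma S1.** *The following events are likely.*

- *$\Omega_W$, which depends only on $W_1,\dots,W_L$: $\|W_l\|\le C\sqrt m$ for $l\le L$, and $\Sigma\succeq c$.*
- *$\Omega_X$, which depends only on $X,W_1,\dots,W_{L-1}$: $\|W_l\|\le C\sqrt m$ for $l<L$, and*

$$\max_{i,k}|\psi_i\cdot\psi_k-\mathbf 1_{i=k}|\le m^{-2/5},\qquad\|\Psi\|\le Cm^{3/10},\qquad K\succeq c,\qquad\Lambda\le C.$$

*Proof.* The bounds on $\|W_l\|$ follow from (G2). We treat $\Psi$ and $K$ for $N$ iid inputs, where $N\in\{m,m^3\}$.

*Near-orthogonality.* We claim that the Gram matrix of the vectors $h^l(x_i)$ is entrywise within $Cm^{-1/2}\log m$ of the identity with overwhelming probability. For $l=0$ this follows from (G1) and $\mathbb Ex=0$.

Given layer $l-1$, an entry at layer $l$ is an average of $n_l$ iid subexponential variables with mean $\mathbb E\sigma(w\cdot u)\sigma(w\cdot v)$, where $u,v$ are vectors of layer $l-1$. This mean is Lipschitz in $(u,v)$ on bounded sets. It equals 1 when $u=v$ is a unit vector and 0 when $u,v$ are orthonormal. Bernstein's inequality and a union bound complete the induction.

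*The norm of $\Psi$.* All moments of $|\psi|$ are bounded, so for independent $x,x'$,

$$\mathbb E|\mathbb E_x\psi|^2=\mathbb E\,\psi(x)\cdot\psi(x')=O(m^{-1/2}\log m).$$

Hence $|\mathbb E_x\psi|\le m^{-1/5}$ is likely. With (G2), this gives $\|\Psi\|\le C\sqrt N\,m^{-1/5}$.

*The kernel.* A Lipschitz function that is not affine is not a polynomial. So $\sigma$ has a nonzero coefficient $\sigma_q$ in the orthonormal Hermite basis for some $q\ge8$. Expanding each function $\sigma(|\psi_i|\,\cdot)$ in this basis writes $K$ as a sum of positive semidefinite matrices, one for each degree. The term of degree $q$ has diagonal entries $\sigma_q^2+o(1)$ and off-diagonal entries $O(m^{-16/5})$. Since $N\le m^3$, we get $K\succeq\sigma_q^2/2$.

*The bound on $\Lambda$.* By independence of the inputs, $\mathbb E_X\Lambda^2\le C$. Also $\Lambda$ is a $C$-Lipschitz function of $\Psi$, so (G1) applies.

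*The covariance.* Take $N=m^3$ auxiliary inputs, and condition on them and on the lower layers. The vectors $v_j=N^{-1/2}K^{-1/2}\sigma(\Psi w_j)$ are iid and $Cm^{-1/5}$-concentrated, with $\mathbb Ev_jv_j^\top=I/N$. Thus $\max_j||v_j|-1|\to0$ in probability, and

$$\mathbb E\sum_{j\ne k}(v_j\cdot v_k)^2\le n^2/N\to0.$$

Their Gram matrix is therefore likely to be at least $I/2$. Together with $K\succeq c$, this gives $N^{-1}\sum_i\sigma(W_L\psi_i)\sigma(W_L\psi_i)^\top\succeq c/2$. The expected squared Frobenius distance from this matrix to $(n/m)\Sigma$ is $O(n^2/N)=o(1)$. ∎

## S2 A Leave-One-Out Identity

Fix $\gamma\in(0,1]$. Let $(\xi_j,\beta_j)\in\mathbb R^k\times\mathbb R$, $j\le N$, be iid, with $N,k\asymp m$. Assume that $\xi_1$ is $Cm^{-1/5}$-concentrated and that $\mathbb E|\xi_1|^2\le C$. The dependence between $\beta_j$ and $\xi_j$ is arbitrary. Let $\Xi$ have rows $\xi_j$, and set

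$$G=(\Xi^\top\Xi+\gamma)^{-1},\qquad R=I-\Xi G\Xi^\top=\gamma(\Xi\Xi^\top+\gamma)^{-1},$$

$$\kappa=\mathbb ER_{11},\qquad\omega=\mathbb E\,\Xi^\top\beta,\qquad S^2=\mathbb E|\beta|^2+(\mathbb E\beta_1^4)^{1/2}.$$

Define

$$J=\min_v\big\{|\beta-\Xi v|^2+\gamma|v|^2+2\kappa\,\omega\cdot v\big\}.\tag{S1}$$

Let $\hat v$ be the minimizer and $e=\beta-\Xi\hat v$.

**Lemma S2.** *Uniformly over such distributions, $\kappa\ge c\gamma$, $\ \mathbb E[1/R_{11}]=1/\kappa+o(1)$, $\ \mathbb E|e|^2=O(S^2)$, and*

$$\mathbb EJ=\kappa\,\mathbb E|\beta|^2+o(S^2).$$

*Proof.* Let $G_j$ denote $G$ with row $j$ of $\Xi$ removed. Then

$$1/R_{jj}=1+\xi_j^\top G_j\xi_j\le1+|\xi_j|^2/\gamma,\tag{S2}$$

so $\kappa\ge c\gamma$ by Jensen's inequality. By the resolvent identity, $\Xi\mapsto R$ is $\gamma^{-1/2}$-Lipschitz in operator norm. By (G1), the variable $\chi:=\max_j|1-\kappa/R_{jj}|$ is then at most $m^{-1/6}$ with overwhelming probability. By (S2), each of its moments is bounded. It follows that $\mathbb E\chi^2=o(1)$, which gives the second claim, and that $\mathbb E\chi^2|\beta|^2=o(S^2)$.

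Put $u=\Xi G\omega$ and $\zeta=\Xi^\top\beta-\omega$. We have

$$\hat v=G(\Xi^\top\beta-\kappa\omega),\qquad e=R\beta+\kappa u,\qquad J=\beta\cdot e+\kappa\,\omega\cdot\hat v.$$

Since $u=(I-R)\beta-\Xi G\zeta$, we have $|u|\le|\beta|+|\zeta|/\sqrt\gamma$. The bound $|\xi_1|\le C$ is overwhelming, so $\mathbb E|\zeta|^2\le N\,\mathbb E|\xi_1|^2\beta_1^2=O(S^2)$. This proves $\mathbb E|e|^2=O(S^2)$. We also have the deterministic bound $|u|\le|\omega|/\sqrt\gamma=O(\sqrt NS)$.

Let $\hat v_j$ minimize (S1) with the $j$th squared residual deleted, keeping $\kappa$ and $\omega$ unchanged. Subtracting the two normal equations gives

$$\beta_j-\xi_j\cdot\hat v_j=e_j/R_{jj},\qquad \hat v-\hat v_j=G\xi_j\,e_j/R_{jj}.$$

The vector $\hat v_j$ is independent of $(\xi_j,\beta_j)$, and $\mathbb E\beta_j\xi_j=\omega/N$. Therefore

$$\mathbb E\sum_j\frac{\beta_je_j}{R_{jj}}=\mathbb E|\beta|^2-\omega\cdot\mathbb E\hat v+\frac1N\mathbb E\sum_j\frac{u_je_j}{R_{jj}}.$$

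Eliminating $\omega\cdot\mathbb E\hat v$ from the formula for $J$ yields the exact identity

$$\mathbb EJ-\kappa\,\mathbb E|\beta|^2=\mathbb E\sum_j\Big(1-\frac\kappa{R_{jj}}\Big)\beta_je_j+\frac1N\mathbb E\sum_j\frac\kappa{R_{jj}}u_je_j.$$

By Cauchy–Schwarz, the first term is $o(S^2)$ and the second is $O(N^{-1/2}S^2)$. ∎

We use the lemma in two ways.

- **Rows.** Condition on everything except $X$, assume $\Omega_W$, and take $\Xi=F$. Write $\mathbb E_X$ for the expectation and $\kappa_X$ for $\kappa$.
- **Columns.** Condition on everything except $W_L$, assume $\Omega_X$, and take $\Xi=F^\top$. Then $\xi_j=\sigma(\Psi w_j)/\sqrt n$ and $\mathbb E\xi_j\xi_j^\top=K/n$. Write $\mathbb E_W$ and $\kappa_P$.

Lemma S1 supplies the hypotheses in both cases.

**Lemma S3.** *If $\lambda\le1+\sqrt\gamma$, then $\kappa_X\ge c\sqrt\gamma$ and $\kappa_P\le C\sqrt\gamma$ for large $m$.*

*Proof.* We have $\gamma\operatorname{tr}G=\operatorname{tr}R+k-N$ and $0\le\operatorname{tr}G_1-\operatorname{tr}G\le1/\gamma$. With (S2) and Lemma S2, this gives

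$$\frac1\kappa=1+\operatorname{tr}\big(\mathbb E[\xi_1\xi_1^\top]\,\mathbb EG_1\big)+o(1),\qquad\frac\gamma N\mathbb E\operatorname{tr}G_1=\kappa+\frac kN-1+o(1).\tag{S3}$$

For the rows, the covariance of $\xi_1$ has norm at most $C/m$. The mean $\bar\xi$ contributes $o(1)$ to the trace. Indeed, the average $\tilde\xi$ of the other rows satisfies $\tilde\xi^\top G_1\tilde\xi\le1/(m-1)$ and $\mathbb E|\tilde\xi-\bar\xi|^2\le C/m$. Hence

$$1/\kappa_X\le2+C(\kappa_X+\sqrt\gamma)/\gamma,$$

which forces $\kappa_X\ge c\sqrt\gamma$.

For the columns, put $\kappa'=\kappa_P+m/n-1=\gamma\,\mathbb E\operatorname{tr}G/n\ge0$. From $K\succeq c$ and (S3) we obtain, for every $\lambda$,

$$\kappa_P\,\kappa'\le C\gamma.\tag{S4}$$

If $\lambda\le1+\sqrt\gamma$, then $\kappa'\ge\kappa_P-2\sqrt\gamma$, and so $\kappa_P\le C\sqrt\gamma$. ∎

## S3 Proof of Theorem 1

We may assume that $s$ is smaller than a constant of our choice, since (3) is otherwise trivial. Set $\gamma=s^2$ and $U=1+E_{\rm test}$.

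### S3.1 Reduction to the initial features

Let $\Omega=\Omega_W\cap\Omega_X\cap\{\Delta\le s\}$. Redefine $a$ to be zero off $\Omega$, and put $g=\sqrt m\,a\cdot h$. On $\Omega$,

$$c|a|\le\|g\|_\mu\le\|\hat y\|_\mu+s|a|.$$

For small $s$ it follows that $|a|+\|g\|_\mu\le C\|\hat y\|_\mu$ everywhere. The moment condition gives $\mathbb E[\|\hat y\|_\mu^2\mathbf 1_{\Omega^c}]=o(U)$. Using (2), for large $m$ we obtain

$$\mathbb E\|\hat y-g\|_\mu^2\le Cs^2U,\qquad\mathbb E\mathcal L\le Cs^2U,\qquad\text{where }\mathcal L:=|Y-Fa|^2+\gamma|a|^2.\tag{S5}$$

### S3.2 Averaging over the inputs

Use the row setting with

$$\beta_i=\frac{f(x_i)-(\mathbb E_Xg)(x_i)}{\sqrt m},\qquad v=a-\mathbb E_Xa,\qquad\tilde\varepsilon=\frac{\varepsilon}{\sqrt m}.$$

Here $\mathbb E_Xg=\sqrt m\,(\mathbb E_Xa)\cdot h$ is a fixed function under the conditioning, so the pairs $(\xi_i,\beta_i)$ are iid. We have $Y-Fa=\beta+\tilde\varepsilon-\Xi v$ and $\mathbb E_Xv=0$. Therefore

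$$\begin{aligned}\mathbb E_X\mathcal L&\ge\mathbb E_X\big[|\beta+\tilde\varepsilon-\Xi v|^2+\gamma|v|^2+2\kappa_X\,\omega\cdot v\big]\\&\ge\mathbb E_X\big[J+2\tilde\varepsilon\cdot e+\tilde\varepsilon^\top R\tilde\varepsilon\big],\end{aligned}$$

where the second line minimizes over $v$ inside the expectation.

The samples are exchangeable. With $\nu=\sum_i\tilde\varepsilon_i\sim\mathcal N(0,\sigma_\varepsilon^2)$, this gives

$$\mathbb E_X\,\tilde\varepsilon\cdot e=\nu\,\mathbb E_Xe_1,\qquad\mathbb E_X\,\tilde\varepsilon^\top R\tilde\varepsilon=\kappa_X|\tilde\varepsilon|^2+(\nu^2-|\tilde\varepsilon|^2)\,\mathbb E_XR_{12}.$$

It also gives $|\mathbb E_Xe_1|=O(S/\sqrt m)$ and, since $\|R\|\le1$, $|\mathbb E_XR_{12}|\le(m-1)^{-1/2}$.

On $\Omega_W$ we have $S^2=O(1+\mathbb E_X\|g\|_\mu^2+\mathbb E_X|a|^2)$, which has expectation $O(U)$. Also $\mathbb E_X|\beta|^2=\|f-\mathbb E_Xg\|_\mu^2$. Off $\Omega_W$ we have $g=0$. Lemmas S2 and S3 now yield

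$$\mathbb E\mathcal L\ge cs\big(\sigma_\varepsilon^2+\mathbb E\|f-\mathbb E_Xg\|_\mu^2\big)-o(U).$$

Combined with (S5), this gives

$$\sigma_\varepsilon^2+\mathbb E\|f-\mathbb E_Xg\|_\mu^2\le CsU.\tag{S6}$$

### S3.3 Averaging over the last hidden layer

Use the column setting with

$$\alpha(w)=\frac1n\sum_j\mathbb E_W[a_j\mid w_j=w],\qquad\beta_j=\alpha(w_j),\qquad\mathcal A=n\,\mathbb E_w\alpha(w)^2.$$

These definitions give

$$\mathbb E_W|\beta|^2=\mathbb E_W\,\beta\cdot a=\mathcal A,\qquad\omega=\mathbb E_WFa,$$

$$(\mathbb E_Wg)(x)=\sqrt{mn}\;\mathbb E_w\big[\alpha(w)\,\sigma(w\cdot\psi(x))\big].\tag{S7}$$

Expand the nonnegative quantity $\gamma|a-e/\kappa_P|^2+|Fa-\omega-\gamma\hat v/\kappa_P|^2$ and use $e+F^\top\hat v=\beta$. The result is

$$\gamma|a|^2+|Fa-\omega|^2\ge\frac{2\gamma}{\kappa_P}\,\beta\cdot a-\frac\gamma{\kappa_P^2}J.$$

Since $\mathbb E_W|Y-Fa|^2=|Y-\omega|^2+\mathbb E_W|Fa-\omega|^2$, Lemma S2 gives

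$$\mathbb E_W\mathcal L\ge|Y-\omega|^2+\frac\gamma{\kappa_P}\mathcal A-o(S^2).$$

Here $S^2\le2(\mathbb E_W|a|^4)^{1/2}$, which has expectation $O(U)$ by the moment condition. Lemma S3 and (S5) imply

$$\mathbb E\big[(|Y-\omega|^2+\mathcal A)\mathbf 1_{\Omega_X}\big]\le CsU.\tag{S8}$$

By (S7), $\mathbb E_Wg$ is a $C\sqrt{m\mathcal A}$-Lipschitz function of $\psi(x)$. Its variance over $x$ is therefore at most $C\mathcal A$. By Cauchy–Schwarz, its mean over $x$ differs from its average over the training inputs by at most $\Lambda\sqrt{\mathcal A}$. That average differs from $\bar y=m^{-1}\sum_iy_i$ by at most $|Y-\omega|$. Finally, $\mathbb E\bar y^2=1/m$, and $\mathbb E_Wg=0$ off $\Omega_X$. So (S8) gives

$$\mathbb E\|\mathbb E_Wg\|_\mu^2\le CsU.\tag{S9}$$

### S3.4 Combining the bounds

By Jensen's inequality, (S6) and (S9),

$$1=\sigma_\varepsilon^2+\|f\|_\mu^2\le\sigma_\varepsilon^2+2\|f-\mathbb Eg\|_\mu^2+2\|\mathbb Eg\|_\mu^2\le CsU.$$

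Next, (S5) and (S6) give $E_{\rm bag}\le CsU$. The function $\mathbb E[g\mid X,\varepsilon]$ is a conditional expectation of $\mathbb E_Wg$. So (S5), (S9) and $\|f\|_\mu^2\le1\le CsU$ give $E_{\rm ens}\le CsU$. By (1),

$$U-V_{\rm int}\le1+E_{\rm bag}+E_{\rm ens}\le CsU.\qquad\blacksquare$$

## S4 The Loss Surface Near Initialization

We now impose the assumptions of Section 4. Put $\theta=(W_1,\dots,W_L)/\sqrt m$, with initial value $\theta_0$. Let $H_l(\theta)$ have rows $h^l(x_i)$, and let $A_l=H_{l-1}W_l^\top/\sqrt{n_l}$. Write $F(\theta)=H_L(\theta)$ and $\Psi(\theta)=H_{L-1}(\theta)$. Symbols without an argument refer to initialization.

With the residual $r=Y-F(\theta)a$, the flow reads

$$\dot a=F(\theta)^\top r,\qquad\dot\theta=\eta\,\nabla_\theta\big(r^\top F(\theta)a\big),\tag{S10}$$

where $r$ and $a$ are held fixed in the gradient.

**Lemma S4.** *It is likely that $\frac12\le|Y|\le2$, $|a(0)|\le C$, $K\preceq C$ and $\Sigma\preceq C$, and that on the ball $|\theta-\theta_0|\le1$:*

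- *$\|H_l(\theta)\|\le C$ for all $l$;*
- *$H_l$ and $A_l$ are $C$-Lipschitz in Frobenius norm;*
- *the feature movement satisfies $\Delta\le C|\theta-\theta_0|$.*

*Proof.* The first two bounds follow from the law of large numbers. By oddness, $h^l(x)$ is centered in $x$ and $\sigma(\Psi w)$ is centered in $w$. So (G2) gives $\|H_l(\theta_0)\|\le C$, and (G1) bounds $K$ and $\Sigma$. For $\theta,\theta'$ in the ball,

$$\|A_l(\theta)-A_l(\theta')\|_F\le C\|H_{l-1}(\theta)-H_{l-1}(\theta')\|_F+C\|H_{l-1}(\theta')\|\,|\theta-\theta'|.$$

Also $H_l$ is a $C$-Lipschitz function of $A_l$. Induction on $l$ proves the first two items. The same induction applies to the operators $v\mapsto\sqrt m\,v\cdot h^l\in L^2(\mu)$ in Hilbert–Schmidt norm, which proves the third. ∎

Let $\delta=|\lambda-1|$. Let $\ell_\gamma$ be the minimum of $|Y-Fa|^2+\gamma|a|^2$, attained at $a_\gamma$.

**Lemma S5.** *It is likely that, for all $\gamma\in[\eta,1]$,*

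$$\ell_\gamma\asymp\sqrt\gamma\quad\text{if }\sqrt\gamma\ge\delta,\qquad\qquad\ell_\gamma\le C\gamma/\delta\quad\text{if }\lambda>1.$$

*Proof.* As $\ell_\gamma$ increases and $\ell_\gamma/\gamma$ decreases with $\gamma$, it suffices to treat finitely many dyadic values. Use the column setting, in which $\ell_\gamma=\gamma Y^\top GY$.

Take $q=(\gamma+\kappa_PK)^{-1}Y$ and $\beta_j=\xi_j\cdot q$, so that $\omega=Kq$. Substituting $v\mapsto q-v$ in (S1) gives

$$J=q^\top(\gamma+2\kappa_PK)q-Y^\top GY.$$

Lemma S2 therefore shows that $\mathbb E_W\ell_\gamma=\gamma Y^\top(\gamma+\kappa_PK)^{-1}Y+o(1)$. The quantity $\ell_\gamma$ is Lipschitz in $F$, so it concentrates by (G1). Since $c\preceq K\preceq C$ and $\kappa_P\ge c\gamma$, it is likely that $\ell_\gamma\asymp\gamma/\kappa_P$.

Suppose $\sqrt\gamma\ge\delta$. The lower bound follows from Lemma S3. For the upper bound, (S3) and $K\preceq C$ give $\gamma/\kappa_P\le2\gamma+C\kappa'$. Moreover (S4) and $|\kappa'-\kappa_P|\le C\sqrt\gamma$ give $\kappa'\le C\sqrt\gamma$.

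If $\lambda>1$, then $\kappa'\ge0$ gives $\kappa_P\ge1-m/n\ge c\delta$. ∎

The next lemma shows that the hidden layers can reduce any residual once the readout is nearly in the kernel of the feature matrix.

**Lemma S6.** *It is likely that, for all $r\in\mathbb R^m$, all $\theta$ with $|\theta-\theta_0|\le c$, and all $a$ with $|F(\theta)a|\le c|a|$,*

$$\big|\nabla_\theta\big(r^\top F(\theta)a\big)\big|\ge c\,|r|\,|a|.$$

*Proof.* Take $|r|=|a|=1$, and let $D_j(\theta)$ be the diagonal matrix of the derivatives $\sigma'$ of last-layer neuron $j$ on the training inputs. Keeping only the gradient with respect to $W_L$,

$$\big|\nabla_\theta(r^\top F(\theta)a)\big|^2\ge\frac mn\sum_ja_j^2\,\big|\Psi(\theta)^\top D_j(\theta)r\big|^2.\tag{S11}$$

Condition on $\Psi$, assuming $\Omega_X$ and $\|\Psi\|\le C$.

*Step 1: many coordinates of $a$ are large.* The columns of $F$ are independent and centered. For a fixed unit vector $v$, we thus have $\mathbb E_W|Fv|^2=\operatorname{tr}K/n\ge c$, and $Fv$ is $Cm^{-1/2}$-concentrated. So for some constant $c_1>0$, $|Fv|\ge4c_1$ except with probability $e^{-cm}$.

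The unit vectors with at most $\rho n$ nonzero entries have a net of any prescribed constant mesh and of size at most $(C/\rho)^{\rho n}$. Choose $\rho$ to be a small constant and use $\|F\|\le C$. It is then likely that $|Fv|\ge3c_1$ for all such vectors.

If $a$ had fewer than $\rho n$ coordinates of size at least $\rho/\sqrt n$, removing the other coordinates would change it by at most $\rho$. This would give $|Fa|\ge3c_1(1-\rho)-C\rho\ge2c_1$. For small $c$, that contradicts the hypotheses on $a$ and $\theta$. Hence at least $\rho n$ coordinates satisfy $a_j^2\ge\rho^2/n$.

*Step 2: for every $r$, most neurons respond.* We show that, for some constant $\tau>0$, it is likely that

$$\#\{j:|\Psi^\top D_jr|<\tau/4\}\le\rho n/2\qquad\text{for every unit vector }r.\tag{S12}$$

Split the neurons into $N_b=\lfloor n/b\rfloor$ blocks of size $b=\lceil8/\rho\rceil$ and a remainder. For two distinct neurons $j,j'$ in a block, put $T=D_j-D_{j'}$. With $\Gamma=\Psi\Psi^\top-I$,

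$$|\Psi^\top Tr|^2=|Tr|^2+Q(r),\qquad Q(r):=r^\top T\Gamma Tr.$$

Consider the first term. Call a sample $i$ *degenerate* for a block if $|T_{ii}|<\tau$ for some pair in that block. The law of $\sigma'(z)$ has no atoms, and $|\psi_i|\to1$ uniformly. So we can choose $\tau$ such that this has probability at most $\rho/32$.

By Hoeffding's inequality, it is likely that every $i$ is degenerate for at most $\rho N_b/16$ blocks. Then, for every $r$, there are at most $\rho N_b/8$ blocks whose degenerate samples carry more than half of $\sum_ir_i^2$. In all other blocks, every pair has $|Tr|^2\ge\tau^2/2$.

For the second term, first fix $r$. Because $\sigma'$ is even, it has no Hermite component of degree one. Hence $|\mathbb ET_{ii}T_{kk}|\le C\Gamma_{ik}^2$ for $i\ne k$, and

$$|\mathbb EQ(r)|\le Cm^{-2/5}+Cm\cdot m^{-6/5}=o(1).$$

Each coordinate $(\Gamma Tr)_i$ is a centered, $Cm^{-2/5}$-Lipschitz function of $(w_j,w_{j'})$. The Poincaré inequality and (G1) give

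$$\operatorname{Var}Q(r)\le C\sum_ir_i^2\,\mathbb E(\Gamma Tr)_i^2\le Cm^{-4/5}.$$

So a block contains a pair with $|Q(r)|>\tau^2/8$ with probability at most some $\pi_m\to0$, uniformly in $r$. The blocks are independent. The probability that more than $\rho N_b/8$ of them contain such a pair is at most $2^{N_b}\pi_m^{\rho N_b/8}$, which decays faster than any exponential in $m$.

Each $Q$ is $C$-Lipschitz on the unit sphere. A union bound over a net of size $e^{Cm}$ shows that, for every $r$, $|Q(r)|\le\tau^2/4$ holds for all pairs outside at most $\rho N_b/8$ blocks.

Thus, outside at most $\rho N_b/4$ blocks, every pair has $|\Psi^\top Tr|\ge\tau/2$. Such a block contains at most one neuron counted in (S12). The total count is at most $\rho n/4+n/b+b\le\rho n/2$.

*Step 3: moving $\theta$.* By Lemma S4 and the bound on $\sigma''$,

$$\|\Psi(\theta)-\Psi\|\le C|\theta-\theta_0|,\qquad\sum_j\|D_j(\theta)-D_j\|^2\le Cn|\theta-\theta_0|^2.$$

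For small $|\theta-\theta_0|$, the vector $\Psi^\top D_jr$ therefore changes by more than $\tau/8$ for at most $\rho n/4$ neurons. At least $\rho n/4$ neurons then satisfy both $a_j^2\ge\rho^2/n$ and $|\Psi(\theta)^\top D_j(\theta)r|\ge\tau/8$. Substituting in (S11) proves the lemma. ∎

## S5 Proof of Theorem 2

We work on the intersection of the likely events of Lemmas S1 and S4–S6, which does not depend on $t$. The argument is deterministic until Section S5.5. Put

$$s_*=\delta+\eta^{1/3},\qquad p(t)=\int_0^t|\dot\theta|,$$

and assume that $s_*$ is small. From (S10),

$$-\tfrac12\tfrac{d}{dt}|r|^2=|\dot a|^2+\dot p^2/\eta.\tag{S13}$$

In particular, $|r|$ is nonincreasing and the flow exists for all times. For any $\gamma>0$ we also have

$$\tfrac12\tfrac d{dt}|a-a_\gamma|^2=r\cdot\big(Y-F(\theta)a_\gamma\big)-|r|^2.\tag{S14}$$

While $p\le1$, Lemma S4 gives

$$\dot p\le C\eta|r||a|,\qquad|Y-F(\theta)a_\gamma|^2\le C\ell_\gamma(1+p^2/\gamma).\tag{S15}$$

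### S5.1 Early times

Suppose that $\gamma\le1$, $M\ge\max(1,\ell_\gamma/\gamma)$ and $\eta M\le c_2\gamma$, for a small constant $c_2$. We claim that

$$|a(t)|^2\le CM\ \text{ and }\ p(t)\le\sqrt\gamma\quad\text{for }t\le1/\gamma,\qquad|r(1/\gamma)|^2\le C\gamma M.\tag{S16}$$

As long as $p\le\sqrt\gamma$ and $t\le1/\gamma$, integrating (S14) gives

$$|a-a_\gamma|^2+\int_0^t|r|^2\le|a(0)-a_\gamma|^2+Ct\ell_\gamma\le CM.$$

By (S15) and Cauchy–Schwarz, $p\le C\eta M/\sqrt\gamma\le\sqrt\gamma/2$. So $p$ cannot reach $\sqrt\gamma$ before time $1/\gamma$. The bound on $r$ follows from monotonicity, and (S16) is proved.

Let $T_1=(C_1s_*)^{-2}$ with $C_1$ large. For $1\le t\le T_1$, Lemma S5 allows us to take $\gamma=1/t$ and $M=C\sqrt t$. This gives

$$|a(t)|^2\le C\sqrt t,\qquad|r(t)|^2+p(t)\le Ct^{-1/2}.\tag{S17}$$

### S5.2 The readout must be large

For $u\in[s_*,1]$ and $p\le1$, Lemmas S4 and S5 give

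$$cu\le\ell_{u^2}\le2|r|^2+C(p^2+u^2)|a|^2.$$

Choose $u$ to be a large constant multiple of $s_*+|r|^2+p$. Whenever this sum is at most a small constant $c_3$, we obtain

$$|a|^2\ge\frac c{s_*+|r|^2+p}.\tag{S18}$$

In that case $|F(\theta)a|\le|Y|+|r|\le3$. After decreasing $c_3$, Lemma S6 applies and gives $\dot p\ge c\eta|r||a|$. Then (S13) implies

$$-\tfrac d{dt}|r|\ \ge\ c|a|\,\dot p\ \ge\ c\,\eta|a|^2|r|.\tag{S19}$$

### S5.3 Late times

Let $t_0$ be a time at which $|r|^2+p\le Cs_*$. By (S17), $T_1$ is such a time. After $t_0$, and as long as (S18) applies, we have $|a|\ge c(s_*+p)^{-1/2}$. So (S19) gives

$$\tfrac d{dt}\sqrt{s_*+p}\le-C\tfrac d{dt}|r|.$$

Integration shows that $p\le Cs_*$. For small $s_*$, the sum $s_*+|r|^2+p$ therefore never reaches $c_3$. Hence, for all $t\ge t_0$,

$$|r|^2+p\le Cs_*,\qquad|a|^2\ge c/s_*,\tag{S20}$$

$$|r(t)|\le|r(t_0)|\,e^{-c\eta(t-t_0)/s_*},\qquad p(t)\le p(t_0)+C\sqrt{s_*}\,|r(t_0)|.\tag{S21}$$

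Since $|\dot a|\le C|r|$, both $a$ and $\theta$ have finite path length. They converge, and the limit interpolates the data.

### S5.4 The upper bound

Assume $\lambda\ge1-\eta^{1/3}$, and take $\gamma=C_2\eta/s_*$ with $C_2\ge2$. Then $\eta\le\gamma\le C_2s_*^2$. There are two cases.

- If $\delta\le\eta^{1/3}$, then $\sqrt\gamma\ge\eta^{1/3}\ge\max(\delta,s_*/2)$.
- Otherwise $\lambda>1$ and $\delta\ge s_*/2$.

In both cases Lemma S5 gives $\ell_\gamma\le C\gamma/s_*$, with $C$ independent of $C_2$. Choose $C_2$ large, and then $s_*$ small enough that $\gamma\le1$. Now (S16) applies with $M=C/s_*$. Up to the time $T_2=1/\gamma$ we have $|a|^2\le C/s_*$, and at that time

$$|r|^2\le C\gamma/s_*\le Cs_*,\qquad p\le\sqrt\gamma\le Cs_*.$$

We may therefore use (S21) with $t_0=T_2$. It yields

$$p(\infty)\le C\sqrt\gamma,\qquad\int_{T_2}^\infty|r|\le\frac C{\sqrt{\gamma s_*}}.$$

By (S15), $|Y-F(\theta)a_\gamma|\le C\sqrt{\gamma/s_*}$ at all times. So (S14) shows that $|a-a_\gamma|^2$ increases by at most $C/s_*$ after $T_2$. We conclude that

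$$|a(t)|^2\le C/s_*\qquad\text{for all }t.\tag{S22}$$

### S5.5 Taking expectations

Recall that $s=s_*+t^{-1/2}$. We have $s\asymp t^{-1/2}$ for $t\le T_1$, and $s\asymp s_*$ afterwards. By (S17), (S18), (S20) and Lemma S4, on the likely event,

$$|r|^2\le Cs,\qquad\Delta\le Cs,\qquad|a|^2\ge c/s.$$

Under the hypothesis of part (b), (S17) and (S22) also give $|a|^2\le C/s$. Since $c\preceq\Sigma\preceq C$, $\|f\|_\mu\le1$ and $s$ is small, we have $\|\hat y-f\|_\mu\asymp|a|$.

It remains to control the complementary event. For finite $t$, (S13) implies on every outcome that

$$|a-a(0)|^2+|\theta-\theta_0|^2/\eta\le t|r(0)|^2/2.$$

The network is an odd function at all times, so (G1) gives

$$\|\hat y\|_\mu\le C|a|\prod_{l\le L}\frac{\|W_l(t)\|}{\sqrt m}.$$

Each moment of $|r(0)|$, $|a(0)|$ and $\|W_l(0)\|/\sqrt m$ is bounded uniformly in $m$. The same is then true of $|r(t)|$ and $\|\hat y\|_\mu$. For $t=\infty$, the predictor vanishes off the likely event and is bounded on it, by (S17) and (S21). In either case, the complementary event contributes $o(1)$ to $E_{\rm train}$ and $E_{\rm test}$, and the moment condition of Theorem 1 holds.

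It follows that $E_{\rm test}\ge c/s$ and

$$E_{\rm train}\le Cs\le Cs^2(1+E_{\rm test}).$$

Theorem 1, applied with a constant multiple of $s$, proves part (a). In part (b) we also have $E_{\rm test}\le C/s$. Therefore $E_{\rm test}-V_{\rm int}\le Cs(1+E_{\rm test})\le C$ and $V_{\rm int}\asymp1/s$. ∎
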